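\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\title{A sharp logarithmic law for gain overestimation in adaptive sliding mode control of unknown underactuated systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive sliding mode control can reach a predefined ball by a predefined time, and remain there with a gain proportional to the unknown perturbation bound $d$, if the control matrix has full row rank. This paper determines how fast the gain must grow when that matrix is unknown and may be rank deficient. The plants are of first order, with exactly measured state. Their control matrix is smooth, has constant rank, and carries an uncertain positive definite factor. Its Lie brackets of depth at most $r$ span the state space. Gain bounds must be uniform over plants with common structural bounds. For $r\ge1$, in dimensions admitting a regular plant of depth $r$, a gain of order $d(\log d)^\alpha$ is attainable if and only if $\alpha>r/2$. For $r=1$ and nondecreasing $\psi\ge1$, the order $d\psi(d)$ is attainable if and only if $\int_1^\infty ds/(s\psi(s)^2)<\infty$. For small balls the obstruction persists when the plant is known up to a rotation. It disappears once either the rotation or $d$ is known. The upper bounds come from a barrier function controller that uses neither a model nor $r$. Its gain is $O(d)$ when $r=0$.
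\end{abstract}

\noindent\textit{Key words:} Reaching phase; adaptive sliding mode control; barrier functions; gain overestimation; unmatched perturbations.

\section{Introduction}
Adaptive sliding mode control (ASMC) is meant for perturbations whose upper bound $d$ is not available. Three things are asked of it:
\begin{itemize}
\item[(i)] Uniform reaching. The sliding variable enters a predefined ball by a predefined time, whatever the initial condition and the value of $d$.
\item[(ii)] Confinement. It stays in that ball afterwards.
\item[(iii)] No overestimation. The gain is comparable with the one that would be used if $d$ were known.
\end{itemize}
Requirement (iii) motivated the adaptation laws of \cite{plestan}. Barrier functions (BFs) \cite{obeid} reconcile it with (ii), and monitoring functions \cite{hsu} give another route to (ii). Cruz-Ancona, Fridman, Obeid and Laghrouche \cite{cruz} added (i) for multivariable systems with an uncertain control matrix. Their paper is the starting point of this one.

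These designs need an input that acts on every component of the sliding variable. Higher order BF controllers \cite{chitour}, funnel control \cite{irs,survey} and recent model-free schemes \cite{lanza,wang} need the same for some derivative of the output. Without this property, the missing directions can be generated by oscillating inputs. For known vector fields, this underlies path approximation \cite{sussmann} and practical stabilization \cite{morin,gz}, and its cost as the tolerance shrinks is studied in \cite{jean,motta}. Extremum seeking \cite{suttner} uses such oscillations with little knowledge of the plant. None of these works settles whether (i)--(iii) can hold together when both the control matrix and $d$ are unknown. The following informal example suggests that they cannot.

\subsection{Motivating example}\label{sec:example}
Take Brockett's integrator \cite{brockett} with an additive perturbation,
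\begin{equation}\label{eq:brockett}
\dot\sigma_1=u_1+f_1,\qquad \dot\sigma_2=u_2+f_2,\qquad
\dot\sigma_3=\sigma_1u_2-\sigma_2u_1+f_3 .
\end{equation}
At a point of the vertical axis, no input opposes $f=(0,0,d)^T$. A controller with gain $d\psi$ must first move to a distance of about $1/\psi$ from the axis. This raises $\|\sigma\|^2$ by about $\psi^{-2}$.

If the axis is known, that price need only be paid once. Suppose instead that $\sigma$ is measured in a frame of unknown orientation. The true axis might then pass through the point just reached. This hypothesis tilts the axis by an angle of order $1/\psi$, so it explains the entire record with a perturbation of order $d\psi\cdot\psi^{-1}=d$. Hence the controller can be made to pay again each time $d$ is multiplied by a constant. The ball has finite radius, so the payments $\psi^{-2}$ must be summable. In particular, the overestimation factor $\psi$ cannot stay bounded.

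\subsection{Contribution of the paper}
The paper treats first order plants with exactly measured state, whose unknown control matrix is smooth, has constant rank and generates all directions through Lie brackets of depth at most $r$. The perturbation need not be matched.

First, one BF controller is shown to achieve (i) and (ii) for all such plants. It uses no model, no bound on the uncertainties, and no knowledge of $r$. For any chosen nondecreasing $\psi\ge1$ with $\int_1^\infty ds/(s\psi(s)^2)<\infty$, its gain grows at most like $d\psi(d)^r$. Second, a converse is proved for arbitrary causal controllers whose gain bound is uniform over the rotations of one regular plant. For $r=1$ it gives exactly the same integral test. For every $r\ge1$ it identifies $r/2$ as the critical power of $\log d$. Thus (iii) holds up to a constant in the matched case $r=0$, and fails beyond it by a power of $\log d$ that is now determined.

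Several ingredients are borrowed. The gain follows the BF principle of \cite{obeid,cruz} and funnel control \cite{irs}. The deadline is met with a moving sliding set, as in \cite{bart}. Trying inputs and discarding them when a monitored quantity grows is the idea behind universal controllers \cite{martensson}, monitoring functions \cite{hsu} and direct search \cite{kolda}. Producing brackets by commutators of flows is classical. So is the use of indistinguishable plants in lower bounds; see \cite{ho} for a recent instance. To my knowledge, the overestimation law and the construction that attains it are new.

\medskip
\noindent\textbf{Notation.} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\R_+=[0,\infty)$. The standard basis of $\R^m$ is $e_1,\dots,e_m$, and $e_{-i}=-e_i$. Lie brackets are taken in $\sigma$ with $t$ fixed: $[Y,Z]=(\partial_\sigma Z)Y-(\partial_\sigma Y)Z$. Growth orders involving logarithms refer to large arguments.

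\section{Problem statement and main result}
The plant is
\begin{equation}\label{eq:plant}
\dot\sigma=G(t,\sigma)[\mathbf I+\Delta g(t,\sigma)]u+f(t,\sigma),\qquad \sigma(0)=\sigma_0,
\end{equation}
with $\sigma\in\R^m$ measured and $u\in\R^k$. All of $G$, $\Delta g$ and $f$ are unknown. The last two are measurable in $t$ and continuous in $\sigma$. Write $H=\mathbf I+\Delta g$. An accuracy $\eps>0$ and a deadline $T_c>0$ are given.

The columns of $G$ are called brackets of depth $0$. If $Y$ and $Z$ have depth at most $\ell$, then $[Y,Z]$ has depth at most $\ell+1$. The following assumptions are imposed on $\R_+\times\Omega$, where $\Omega$ is a closed ball about the origin of radius at least $\|\sigma_0\|+\eps+2$. The constants $\gamma>0$, $r\in\{0,1,\dots\}$ and $d$ are unknown.

\begin{assum}\label{as:G}
$G$ is smooth, and $G$ and each of its derivatives are bounded. Its rank is constant and its nonzero singular values are at least $\gamma$.
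\end{assum}
\begin{assum}\label{as:br}
For every $(t,\sigma)$ and every unit vector $p\in\R^m$, some bracket $Y$ of depth at most $r$ satisfies $|p^TY(t,\sigma)|\ge\gamma$.
\end{assum}
\begin{assum}\label{as:H}
$\|f\|\le d$, $\|H\|\le1/\gamma$, and $v^THv\ge\gamma\|v\|^2$ for all $v\in\R^k$.
\end{assum}

The numbers $r,\gamma$ and the bounds in Assumption \ref{as:G} are the \emph{structural bounds}. They do not include $d$. The size of the task is measured by
\[
D=\max\{1,\ d,\ \|\sigma_0\|/T_c\}.
\]

\begin{rem}
In \cite{cruz}, $G$ is known, square and invertible. Cancelling it there gives \eqref{eq:plant} with $G=\mathbf I$ and $r=0$. As in \cite{cruz}, $\Delta g$ may vary arbitrarily fast.
\end{rem}

\begin{defn}\label{def:attain}
A \emph{controller} is a set of pairs of signals $(\sigma,u)$, defined on intervals $[0,t]$ or on $\R_+$, which is closed under restriction to shorter initial intervals and does not depend on the plant. A \emph{closed loop solution} is a pair in this set that satisfies the plant equation. The controller \emph{succeeds with input bound $U$} on a plant if every closed loop solution extends to $\R_+$ and every such extension satisfies
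\[
\|\sigma(t)\|<\eps\quad\text{for all }t\ge T_c,\qquad \|u(t)\|\le U\quad\text{for almost all }t\ge0 .
\]
It \emph{attains the order $U(D)$ at depth $r$} if it succeeds with input bound $CU(D)$ on all plants satisfying Assumptions \ref{as:G}--\ref{as:H} with this $r$, where $C$ depends on the plant only through its structural bounds.
\end{defn}

The set simply lists the records that a control law can produce. Dynamic, time-varying, switched and discontinuous laws are all covered. During a Filippov sliding motion, $u$ is the equivalent control.

A smooth time-invariant $G$ is called \emph{regular of depth $r\ge1$} if it satisfies Assumptions \ref{as:G} and \ref{as:br} on every ball and, for each $\ell<r$, the span $\mathcal D_\ell(\sigma)$ of its brackets of depth at most $\ell$ has constant dimension less than $m$ near the origin. An example with $k=2$ and $m=r+2$ is the chained form, whose columns are $(1,0,\sigma_2,\dots,\sigma_{m-1})^T$ and $e_2$.

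\subsection{Main result}
For a nondecreasing function $\psi:[1,\infty)\to[1,\infty)$ and $r\ge1$, set
\begin{equation}\label{eq:I}
I_r(\psi)=\int_1^\infty\frac{ds}{s\,\psi(s)^2\,[1+(r-1)\log\psi(s)]} .
\end{equation}

\begin{thm}\label{thm:main}
Let $\eps,T_c>0$ and the dimensions $m,k$ be given.
\begin{itemize}
\item[(a)] If $I_1(\psi)<\infty$, one controller attains the order $D\psi(D)^r$ at depth $r$ for all $r\ge0$ simultaneously.
\item[(b)] Let $r\ge1$ and suppose that an $m\times k$ matrix regular of depth $r$ exists. If some controller attains the order $D\psi(D)^r$ at depth $r$, then $I_r(\psi)<\infty$.
\end{itemize}
\end{thm}

For $\psi(s)=(1+\log s)^{\alpha/r}$ with $\alpha\ge0$, both $I_1$ and $I_r$ are finite exactly when $\alpha>r/2$. This gives the following characterization.

\begin{cor}\label{cor:main}
In the dimensions of Theorem \ref{thm:main}(b), the order $D(1+\log D)^\alpha$ is attainable at depth $r\ge1$ if and only if $\alpha>r/2$. For $r=1$, the order $D\psi(D)$ is attainable if and only if $\int_1^\infty ds/(s\psi(s)^2)<\infty$.
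\end{cor}

Part (a) is obtained from the controller of Section \ref{sec:BF}. Part (b) follows from a stronger statement, in which the structure of the plant is known up to a rotation. For $Q\in SO(m)$ consider
\begin{equation}\label{eq:rot}
\dot\sigma=G_Q(\sigma)u+f(t),\qquad G_Q(\sigma)=QG(Q^T\sigma),\qquad\sigma(0)=0 .
\end{equation}

\begin{thm}\label{thm:lower}
Let $G$ be regular of depth $r\ge1$. There is $\bar\eps>0$ such that the following holds for all $\eps\in(0,\bar\eps]$ and $T_c>0$. Suppose that one controller succeeds on \eqref{eq:rot} with input bound $Cd\psi(d)^r$ for all $Q\in SO(m)$, all $d\ge1$ and all measurable $f$ with $\|f\|\le d$, where $C$ is independent of $Q,d,f$. Then $I_r(\psi)<\infty$.
\end{thm}

Appendix \ref{app:lower} proves Theorem \ref{thm:lower} and deduces Theorem \ref{thm:main}(b). The next result, proved in Appendix \ref{app:known}, shows that the extra factor is a true overestimation and that it takes both unknowns to cause it.

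\begin{prop}\label{prop:known}
Let $G$ be regular of depth $r$, and let $\eps,T_c>0$. If the controller may depend on $d$, or may depend on $Q$, then it can succeed on \eqref{eq:rot} with input bound $Cd$ whenever $\|f\|\le d$ and $d\ge1$, with $C$ independent of $Q,d,f$.
\end{prop}

\subsection{Motivating example revisited}
The two input vector fields of \eqref{eq:brockett} have bracket $(0,0,2)^T$, so the system is regular of depth $1$. Let $\eps$ be small. If either the orientation of the frame or $d$ is known, a gain of order $d$ suffices. If neither is known, a gain of order
\[
d\,\sqrt{\log d}\;\log\log d
\]
suffices, whereas no controller guarantees the order $d\sqrt{\log d\,\log\log d}$ uniformly over the orientations.

\section{BF based adaptation without a model}\label{sec:BF}
The control has the usual form $u=\Lambda v$, with a scalar gain $\Lambda$ and a unit vector $v$. A BF supplies $\Lambda$. The usual direction $-\sigma/\|\sigma\|$ is replaced by a search. Both act on the shifted variable
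\begin{equation}\label{eq:x}
x(t)=\sigma(t)-\max\{0,1-t/T_c\}\,\sigma_0 .
\end{equation}
Since $x(0)=0$ and $x=\sigma$ for $t\ge T_c$, keeping $\|x\|<\eps$ achieves (i) and (ii) together.

\subsection{A staircase barrier function}
Assume $I_1(\psi)<\infty$ and put $\psi_j=\min\{\psi(2^{j/2}),\,j+1\}$ for $j\ge0$. Then $\sum_j\psi_j^{-2}<\infty$.

For each integer $K\ge2$, fix a finite set $\mathcal V_K$ of unit vectors of $\R^k$ such that every unit vector is within $1/K$ of one of them. Choose nondecreasing integers $K_j\ge2$ tending to infinity so slowly that
\[
S=\sum_{j\ge0}M_j^3\psi_j^{-2}<\infty,\qquad\text{where } N_j=|\mathcal V_{K_j}|,\quad M_j=K_jN_j .
\]
For example, use each value $K\ge3$ only from an index at which the tail of $\sum_j\psi_j^{-2}$ is below $2^{-K}(K|\mathcal V_K|)^{-3}$. Define
\begin{equation}\label{eq:par}
n_j=\lceil\psi_j/M_j\rceil,\qquad w_j=\frac{\eps}{S}M_j^3\psi_j^{-2},\qquad \eps_0=0,\quad\eps_{j+1}=\eps_j+w_j .
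\end{equation}
The radii $\eps_j$ increase to $\eps$.

\begin{defn}
The \emph{level} of a point $x$ with $\|x\|<\eps$ is the least $j$ such that $\|x\|\le\eps_j$. The staircase BF is $K_{\mathrm{BF}}(\|x\|)=2^j$.
\end{defn}

\subsection{The search and the closed loop}
The controller works in consecutive \emph{cycles}, the first starting at $t=0$. A cycle starting at $t_0$ reads the level $j$ of $x(t_0)$ and holds the parameters
\begin{equation}\label{eq:cyc}
\Lambda=2^j,\quad (K,N,M,n)=(K_j,N_j,M_j,n_j),\quad a=\frac1n,\quad\delta=\frac{a^2}{\Lambda},\quad\theta=\frac{\delta}{\Lambda}.
\end{equation}
It is assembled from rounds, steps and words.

\smallskip
\noindent\emph{Rounds.} Let $V$ be a measured scalar signal. $\mathrm{Round}(V,h,\vartheta)$ makes one \emph{probe} for each $v\in\mathcal V_K$, in a fixed order. The probe applies $u=\Lambda v$ for the time $h/\Lambda$. It stops earlier if $V$ rises by $\vartheta$ above its value at the start of that probe.

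\smallskip
\noindent\emph{Steps.} Let $\mathcal B_0=\{\pm1,\dots,\pm m\}$. Step $i\in\mathcal B_0$, begun at the state $\bar\sigma$, sets $y=\bar\sigma+\delta e_i$ and $V=\|\sigma-y\|^2$. It performs $\mathrm{Round}(V,h_\nu,\theta h_\nu)$ for $\nu=0,\dots,J-1$, where
\begin{equation}\label{eq:h}
\rho_\nu=\delta\Big(1-\frac1{KM}\Big)^{\nu},\qquad h_\nu=\frac{\rho_\nu}{M},
\end{equation}
and $J\ge1$ is the least positive integer with $\rho_J\le\theta$. The purpose of a step is to come as close to $y$ as the range of $G$ allows.

\smallskip
\noindent\emph{Words.} A word is a finite sequence of steps, executed from left to right. Its inverse is obtained by reversing the order and changing all signs. Put $\mathcal B_\ell=\mathcal B_0\cup(\mathcal B_{\ell-1}\times\mathcal B_{\ell-1})$. For $i\in\mathcal B_0$, let $W_i$ consist of $n\Lambda$ copies of step $i$. For a pair $B=(A,A')$, let
\begin{equation}\label{eq:words}
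\Gamma_B=W_AW_{A'}W_A^{-1}W_{A'}^{-1},\qquad W_B=(\Gamma_B)^n .
\end{equation}

\smallskip
\noindent\emph{Cycles.} Stage $0$ of a cycle is $\mathrm{Round}(\|x\|,\delta,\theta)$. For $\ell=1,\dots,K$, stage $\ell$ executes $\Gamma_B\Gamma_B^{-1}$ for each $B\in\mathcal B_{\ell-1}\times\mathcal B_{\ell-1}$. The cycle ends after stage $K$, or as soon as
\begin{equation}\label{eq:exit}
\|x\|=\|x(t_0)\|-\theta\quad\text{(inner exit)}\qquad\text{or}\qquad\|x\|=\eps_{j+1}\quad\text{(outer exit)} .
\end{equation}

The following theorem contains Theorem \ref{thm:main}(a). It is proved in Appendix \ref{app:upper}.

\begin{thm}\label{thm:upper}
Let $I_1(\psi)<\infty$ and let Assumptions \ref{as:G}--\ref{as:H} hold. Under the controller \eqref{eq:x}--\eqref{eq:exit}, every solution of \eqref{eq:plant} extends to $\R_+$, the input switches finitely often on bounded intervals, and
\[
\|x(t)\|<\eps,\qquad\|u(t)\|\le CD\psi(D)^r\qquad\text{for all }t\ge0 .
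\]
In particular, $\|\sigma(t)\|<\eps$ for $t\ge T_c$. If $\|f\|\le d_1$ from some time on, with $d_1\ge1$, then $\|u(t)\|\le Cd_1\psi(d_1)^r$ for all sufficiently large $t$. The constant $C$ depends only on the structural bounds, the dimensions, $\eps$, $\psi$ and the chosen sets $\mathcal V_K$ and sequence $(K_j)$.
\end{thm}

\begin{rem}
The gain has no singularity at $T_c$, and it comes down after the perturbation does. The constants and the switching rate are very large. The controller is intended to establish what is attainable, and has not been tuned for implementation.
\end{rem}

\section{Conclusion}
For first order plants under Assumptions \ref{as:G}--\ref{as:H}, with exact measurements:
\begin{itemize}
\item Uniform reaching and confinement need neither the matching condition nor any knowledge of the control matrix. In the matched case the gain can be kept proportional to $D$.
\item For regular plants of depth $r\ge1$, a gain bound that is uniform over the unknown plant must overestimate. The critical factor is $(\log D)^{r/2}$, and for $r=1$ an integral test describes all attainable nondecreasing factors.
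\item For $r\ge2$ the necessary and the sufficient tests differ by a factor of order $\log\psi$ in the integrand. The factors $(\log D)^{r/2}(\log\log D)^\beta$ with $0<\beta\le r/2$ are therefore left undecided. Noise and sampling are not treated.
\end{itemize}

\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Fix a smooth unit vector field $\omega$ near the origin that is orthogonal to $\mathcal D_{r-1}$. The first lemma provides the analogue of the coordinate $\sigma_3$ in \eqref{eq:brockett}.

\begin{lem}\label{lem:integral}
There are a closed ball about the origin and a constant $C_1$ with the following property. For each $y$ in the ball there is a polynomial $\varphi_y$ with $\varphi_y(y)=0$ and $\nabla\varphi_y(y)=\omega(y)$ such that, for all $\xi$ in the ball,
\[
\|\nabla^2\varphi_y(\xi)\|\le C_1,\qquad\|G(\xi)^T\nabla\varphi_y(\xi)\|\le C_1\|\xi-y\|^r .
\]
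\end{lem}

\begin{proof}
Work on a ball on which $\mathcal D_0,\dots,\mathcal D_{r-1}$ have smooth orthonormal frames. For $\ell=1,\dots,r$ we construct a polynomial $\varphi$ of degree at most $\ell$, with the required value and gradient at $y$, such that
\begin{equation}\label{eq:flat}
Y\varphi=O(\|\xi-y\|^\ell)\quad\text{for each smooth section $Y$ of }\mathcal D_{r-\ell}.
\end{equation}
Here $Y\varphi=Y^T\nabla\varphi$. The coefficients of $\varphi$ and the implied constants will be bounded uniformly in $y$. For $\ell=1$, take $\varphi=\omega(y)^T(\xi-y)$.

Suppose \eqref{eq:flat} holds for some $\ell<r$, and let $Y_1,\dots,Y_b$ be the frame of $\mathcal D_{r-\ell-1}$. Use orthonormal coordinates $\zeta$ centered at $y$ in which $Y_i(y)=\partial_i$. By \eqref{eq:flat} and Taylor's formula, $Y_i\varphi=P_i+O(\|\zeta\|^{\ell+1})$, where $P_i$ is a homogeneous polynomial of degree $\ell$ and the remainder has gradient $O(\|\zeta\|^\ell)$. Therefore
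\[
[Y_i,Y_{i'}]\varphi=\partial_iP_{i'}-\partial_{i'}P_i+O(\|\zeta\|^\ell).
\]
The bracket is a section of $\mathcal D_{r-\ell}$, so the left side is $O(\|\zeta\|^\ell)$. The polynomial $\partial_iP_{i'}-\partial_{i'}P_i$ is homogeneous of degree $\ell-1$, and hence vanishes. It follows that
\[
P(\zeta)=\int_0^1\sum_{i\le b}\zeta_iP_i(s\zeta_1,\dots,s\zeta_b,\zeta_{b+1},\dots,\zeta_m)\,ds
\]
satisfies $\partial_iP=P_i$ for $i\le b$. It is homogeneous of degree $\ell+1\ge2$. Thus $\varphi-P$ has the same value and gradient at $y$ as $\varphi$, and $Y_i(\varphi-P)=O(\|\zeta\|^{\ell+1})$. All coefficients and remainders are controlled by finitely many derivatives of the frames, which gives uniformity in $y$. The case $\ell=r$ is the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $\bar\eps$ so small that Lemma \ref{lem:integral} applies on the closed ball of radius $\bar\eps$, that $C_1\bar\eps\le1/4$, and that $\bar\eps\,\omega$ has Lipschitz constant at most $1/2$ there. For $y,\xi$ in this ball,
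\begin{equation}\label{eq:push}
\omega(y)^T\nabla\varphi_y(\xi)\ge1-2C_1\bar\eps\ge\tfrac12 .
\end{equation}
For $\varrho\in[0,\bar\eps]$, the contraction $y\mapsto\varrho\,\omega(y)$ has a unique fixed point $y(\varrho)$ in the ball. It satisfies
\begin{equation}\label{eq:axis}
\|y(\varrho)\|=\varrho,\qquad\|y(\varrho)-y(\varrho')\|\le2|\varrho-\varrho'| .
\end{equation}
This curve replaces the vertical axis of Section \ref{sec:example}.

\emph{Constants.} Write the input bound as $U(d)=C_2d\psi(d)^r$, and define $c>0$ by $C_1C_2c^r=1/4$. Take a closed loop solution on $[0,T_c]$ for $Q=\mathbf I$ and $f=0$. It lies in a ball about the origin, which we take of radius at least $\bar\eps$. On that ball, $\|G_Q-G_{Q'}\|\le L\|Q-Q'\|$ for some $L$. Set
\[
d_0=1+2LU(1),\qquad a_j=\frac{c}{\psi(d_j)},\qquad d_{j+1}=\mu\,\psi(d_j)^{r-1}d_j,\qquad\mu=2+\frac{12LcC_2}{a_0}.
\]

\emph{Induction.} We construct times $T_c=t_0<t_1<\cdots$, rotations $Q_j$, and successive extensions of a pair $(\sigma,u)$ belonging to the controller. With $\varrho_j=\|\sigma(t_j)\|$, they will satisfy
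\begin{equation}\label{eq:ind}
\varrho_j<\eps,\qquad Q_jy(\varrho_j)=\sigma(t_j),\qquad\|\dot\sigma-G_{Q_j}(\sigma)u\|\le d_j\quad\text{a.e. on }[0,t_j].
\end{equation}
For $j=0$, choose any $Q_0$ satisfying the middle relation. The last relation holds because $\|Q_0-\mathbf I\|\le2$ and $\|u\|\le U(1)$.

Assume \eqref{eq:ind} and put $y=y(\varrho_j)$. Define
\[
f=\dot\sigma-G_{Q_j}(\sigma)u\quad\text{on }[0,t_j],\qquad f=d_jQ_j\omega(y)\quad\text{on }(t_j,\infty).
\]
Then $\|f\|\le d_j$, and the pair built so far is a closed loop solution for the plant $(Q_j,f)$. By hypothesis it extends to $\R_+$, with $\|\sigma\|<\eps$ from $T_c$ on and $\|u\|\le U(d_j)$ almost everywhere on $\R_+$.

After $t_j$, the variable $\xi=Q_j^T\sigma$ starts at $y$ and obeys $\dot\xi=G(\xi)u+d_j\omega(y)$. As long as $\|\xi-y\|\le a_j$, Lemma \ref{lem:integral} and \eqref{eq:push} give
\[
\frac{d}{dt}\varphi_y(\xi)\ge\frac{d_j}{2}-C_1a_j^rU(d_j)=\frac{d_j}{4}.
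\]
Since $\varphi_y$ is bounded on the ball, there is a first time $t_{j+1}>t_j$ at which $\|\xi-y\|=a_j$. At that time $\varphi_y(\xi)\ge0$, so Taylor's formula gives $\omega(y)^T(\xi-y)\ge-C_1a_j^2/2$. Using $y=\varrho_j\omega(y)$,
\begin{equation}\label{eq:pyth}
\varrho_{j+1}^2=\varrho_j^2+2\varrho_j\,\omega(y)^T(\xi-y)+a_j^2\ge\varrho_j^2+\tfrac12a_j^2 .
\end{equation}
In particular, $\varrho_{j+1}\ge\varrho_1\ge a_0/2$.

The vectors $Q_jy(\varrho_{j+1})$ and $\sigma(t_{j+1})$ both have norm $\varrho_{j+1}$. By \eqref{eq:axis} they are at most $3a_j$ apart. A planar rotation $R$ taking the first to the second therefore has $\|R-\mathbf I\|\le3a_j/\varrho_{j+1}\le6a_j/a_0$. Put $Q_{j+1}=RQ_j$. On $[0,t_{j+1}]$,
\[
\|\dot\sigma-G_{Q_{j+1}}(\sigma)u\|\le d_j+\frac{6La_j}{a_0}U(d_j)
=d_j+\frac{6LcC_2}{a_0}\psi(d_j)^{r-1}d_j\le d_{j+1}.
\]
Restricting the pair to $[0,t_{j+1}]$ completes the induction.

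\emph{Summation.} By \eqref{eq:pyth}, $\sum_ja_j^2\le2\eps^2$, so $\sum_j\psi(d_j)^{-2}<\infty$. Since $\psi$ is nondecreasing, the part of \eqref{eq:I} over $[d_j,d_{j+1}]$ is at most
\[
\frac{\log\mu+(r-1)\log\psi(d_j)}{\psi(d_j)^2\,[1+(r-1)\log\psi(d_j)]}\le\frac{1+\log\mu}{\psi(d_j)^2}.
\]
As $d_j\to\infty$, it follows that $I_r(\psi)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $G$ be regular of depth $r$, with $\bar\eps$ as above. The rotations of $\sigma\mapsto G(\bar\eps\sigma/\eps)$ have common structural bounds. For $\sigma_0=0$ and $d\ge1$ one has $D=d$, so the controller succeeds on all of them with one bound $Cd\psi(d)^r$. Multiplying both state and time by $\bar\eps/\eps$ turns these plants into \eqref{eq:rot} with accuracy $\bar\eps$, and leaves the values of $u$ and $f$ unchanged. Theorem \ref{thm:lower} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
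In this appendix, $C$ and all implied constants depend only on the data listed in Theorem \ref{thm:upper}. ``Large $j$'' means that $j$ exceeds such a constant. From \eqref{eq:par}, $a\le M/\psi_j$ and $Ma^2\le M^3\psi_j^{-2}=Sw_j/\eps\to0$. Hence $M\le\psi_j\le j+1$ for large $j$, and
\begin{equation}\label{eq:lim}
K\to\infty,\qquad M/\Lambda\to0,\qquad Ma^2\to0,\qquad w_j/a^2\to\infty\qquad(j\to\infty).
\end{equation}
The outer exit keeps $\|x\|<\eps$ during every cycle. Thus $\sigma$ stays at distance at least $2$ from the boundary of $\Omega$.

Let $z=(t,\sigma)$, and let $\Pi(z)$ be the orthogonal projector onto the range of $G(z)$. The nonzero eigenvalues of $GG^T$ are at least $\gamma^2$, so the resolvent formula for $\Pi$ shows that its derivatives are bounded. Define
\[
X_i=\Pi e_i\quad(i\in\mathcal B_0),\qquad X_{(A,A')}=[X_A,X_{A'}].
\]
The $b$th column of $G$ equals $\sum_{i=1}^mG_{ib}X_i$. By the Leibniz rule, each bracket in Assumption \ref{as:br} is then a combination, with bounded coefficients, of the $X_B$ with $B\in\mathcal B_r$. Consequently
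\begin{equation}\label{eq:span}
\max_{B\in\mathcal B_r}|p^TX_B(z)|\ge1/C\qquad\text{for every unit vector }p .
\end{equation}
Multiply the $X_i$ by a smooth cutoff in $\sigma$ that is supported in $\Omega$ and equals one at distance at least $1$ from its boundary. Regard them as vector fields on $\R_+\times\R^m$ with zero time component. Nothing changes near the trajectory, and all derivatives are now globally bounded.

Within a cycle, a prime denotes differentiation with respect to $\tau=\Lambda(t-t_0)$. During a probe,
\begin{equation}\label{eq:scaled}
\sigma'=GHv+f/\Lambda,\qquad\|x'-\sigma'\|\le D/\Lambda,\qquad t'=1/\Lambda .
\end{equation}
These velocities are bounded by $C$ if $D\le\Lambda$. Also, for $K\ge2/\gamma^2$ and each $g\in\R^k$, there is $v\in\mathcal V_K$ such that
\begin{equation}\label{eq:net}
g^TH(z)v\le-\tfrac{\gamma}{2}\|g\|\qquad\text{for all }z\in\R_+\times\Omega.
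\end{equation}
For $g\ne0$, take $v$ within $1/K$ of $-g/\|g\|$ and use Assumption \ref{as:H}. Finally, set
\[
\lambda=MD/\Lambda .
\]

Let $\Phi_i$ be the flow of $X_i$ for time $\delta$. The first lemma shows that a step reproduces $\Phi_i$, however $H$ varies.

\begin{lem}\label{lem:step}
Let $j$ be large and $\lambda\le1$. A step $i$ begun at $\bar z=(\bar t,\bar\sigma)$ lasts at most $M\delta$ in the time $\tau$. During the step, $z$ and $x$ move by at most $C\delta$, and $x-\sigma$ moves by at most $\lambda\delta$. If the step is completed, its end point satisfies $\|z-\Phi_i(\bar z)\|\le C\lambda\delta$.
\end{lem}

\begin{proof}
By \eqref{eq:h}, $\rho_{\nu+1}=\rho_\nu-h_\nu/K$ and $\sum_\nu h_\nu\le K\delta$. The duration is thus at most $NK\delta=M\delta$. The stopping rule gives $V\le\delta^2+\theta M\delta\le4\delta^2$, so $\|\sigma-y\|\le2\delta$ throughout. Together with \eqref{eq:scaled}, this proves the assertions on the motion.

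Let $\bar G=G(\bar z)$ and $\bar\Pi=\Pi(\bar z)$. Since $\delta\le1/\Lambda$,
\[
\sigma'=\bar GHv+\zeta,\qquad\|\zeta\|\le\eta:=CD/\Lambda ,
\]
where we take $C\ge1$, so that $\theta\le\eta\delta$. Split $\sigma-y=p+q$ with $p=\bar\Pi(\sigma-y)$. Then $V=\|p\|^2+\|q\|^2$ and $\|q'\|\le\eta$. Let $p_\nu$ be the value of $p$ after $\nu$ rounds, and put $\rho_*=M\eta\delta$. We claim that
\begin{equation}\label{eq:p}
\|p_\nu\|\le\max\{\rho_\nu,\,2\rho_*\}.
\end{equation}
This holds for $\nu=0$. During the round with index $\nu$,
\[
\|p-p_\nu\|\le CNh_\nu=C\rho_\nu/K .
\]
Since $K$ is large, the following three cases give the induction.
\begin{itemize}
\item[(i)] If $\|p_\nu\|\le\rho_\nu/2$, then $\|p_{\nu+1}\|\le3\rho_\nu/4\le\rho_{\nu+1}$.
\item[(ii)] If $\rho_\nu/2<\|p_\nu\|\le\rho_*$, then $\|p_{\nu+1}\|\le(1+C/K)\|p_\nu\|\le2\rho_*$.
\item[(iii)] Let $\|p_\nu\|>\max\{\rho_\nu/2,\rho_*\}$, so that $\eta\delta<\|p_\nu\|/M$. Since $p_\nu$ lies in the range of $\bar G$, the vector $g=\bar G^Tp_\nu$ has norm at least $\gamma\|p_\nu\|$. During the probe in the direction given by \eqref{eq:net},
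\[
\tfrac12V'=p^T\bar GHv+(\sigma-y)^T\zeta\le\Big(-\frac{\gamma^2}{2}+\frac CK+\frac2M\Big)\|p_\nu\|\le-\frac{\gamma^2}{4}\|p_\nu\| .
\]
This probe therefore runs for its full duration. Each other probe raises $V$ by at most $\eta\delta h_\nu$. Over the round, $\|q\|^2$ changes by at most $4\delta\eta Nh_\nu$. As $N\eta\delta<\|p_\nu\|/K$,
\[
\|p_{\nu+1}\|^2\le\|p_\nu\|^2-\Big(\frac{\gamma^2}{2}-\frac5K\Big)\|p_\nu\|h_\nu\le\Big(\|p_\nu\|-\frac{h_\nu}{K}\Big)^2 .
\]
Here $\|p_\nu\|>h_\nu/K$, so $\|p_{\nu+1}\|\le\|p_\nu\|-h_\nu/K$. This preserves \eqref{eq:p}.
\end{itemize}
At the end of the step, $\rho_J\le\theta\le\rho_*$, so $\|p\|\le2\rho_*$. Moreover, $q$ is within $\rho_*$ of its initial value $-\delta(\mathbf I-\bar\Pi)e_i$. Thus
\[
\|\sigma-\bar\sigma-\delta\bar\Pi e_i\|\le3\rho_*\le C\lambda\delta .
\]
The time $t$ has advanced by at most $\lambda\delta$. Finally, $\Phi_i(\bar z)$ differs from $\bar z+\delta X_i(\bar z)$ by at most $C\delta^2\le C\lambda\delta$.
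\end{proof}

For a word $P=i_1\cdots i_s$, put $\Phi_P=\Phi_{i_s}\circ\cdots\circ\Phi_{i_1}$. Then $\Phi_{P^{-1}}=\Phi_P^{-1}$. A \emph{subword} is a block of consecutive steps. For maps, $O(a^b)$ will mean that each $C^l$ norm is at most $C_la^b$ once $a$ is sufficiently small, uniformly in $\Lambda$. Only finitely many $l$ are needed in the end.

\begin{lem}\label{lem:words}
Let $\ell\le r$ and $B\in\mathcal B_\ell$. The word $W_B$ has at most $n\Lambda(4n)^\ell$ steps, and:
\begin{itemize}
\item[(a)] $\Phi_{W_B}=\id+aX_B+O(a^2)$.
\item[(b)] If $B$ is a pair, then $\Phi_{\Gamma_B}=\id+a^2X_B+O(a^3)$.
\item[(c)] Uniformly over subwords $P$ of $W_B$, $\Phi_P=\id+aY_P+O(a^2)$. Here $Y_P$ is a combination of the $X_A$, $A\in\mathcal B_\ell$, with constant coefficients bounded by $C$.
\end{itemize}
\end{lem}

\begin{proof}
The count follows from \eqref{eq:words}. Note that $W_i^{-1}=W_{-i}$ and $W_{(A,A')}^{-1}=W_{(A',A)}$, so the statements also cover inverse words. For $\ell=0$, a subword of $W_i$ gives the flow of $X_i$ for a time in $[0,a]$, and $W_i$ gives the time $a$. This proves (a) and (c).

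Let $B=(A,A')$ with $A,A'\in\mathcal B_{\ell-1}$. Write $\Phi=\Phi_{W_A}=\id+\alpha$ and $\Psi=\Phi_{W_{A'}}=\id+\beta$. By induction and Taylor's formula,
\[
E:=\Psi\circ\Phi-\Phi\circ\Psi=(\beta\circ\Phi-\beta)-(\alpha\circ\Psi-\alpha)=a^2X_B+O(a^3).
\]
With $\Theta=\Phi\circ\Psi$ we have $\Theta^{-1}=\id+O(a)$. Hence
\[
F:=\Phi_{\Gamma_B}=\Theta^{-1}\circ(\Theta+E)=\id+E+O(a^3),
\]
which is (b).

Next, $F^{s+1}-F^s=(F-\id)\circ F^s$. As long as $\|F^s-\id\|_{C^l}\le1$, the chain rule bounds this increment by $C_la^2$ in $C^l$. Induction on $s$ gives $F^s=\id+O(a)$ for $s\le n=1/a$. Each increment is then $a^2X_B+O(a^3)$, and so
\[
F^s=\id+sa^2X_B+O(a^2),\qquad0\le s\le n .
\]
Taking $s=n$ proves (a). A subword of $W_B$ consists of a power $(\Gamma_B)^s$ and at most eight subwords of $W_A^{\pm1}$ and $W_{A'}^{\pm1}$. Composing boundedly many maps of the form $\id+aY+O(a^2)$ adds the fields $Y$. This proves (c).
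\end{proof}

Put $\kappa_j=1$ if $r=0$, and $\kappa_j=M_jn_j^r$ if $r\ge1$.

\begin{lem}\label{lem:cycle}
There is a constant $C_0$ such that every cycle whose level satisfies $j\ge C_0$ and $2^j\ge C_0D\kappa_j$ ends by the inner exit.
\end{lem}

\begin{proof}
Suppose the inner exit does not occur. The constants $C$ below do not depend on $C_0$, provided $C_0$ is large. Let $z_0$ and $x_0$ be the values at the start of the cycle, and put $\hat x=x_0/\|x_0\|$. For large $j$ we have $\|x_0\|>\eps_{j-1}\ge\eps/2$, and hence
\begin{equation}\label{eq:norm}
\|x\|\le\|x_0\|+\hat x^T(x-x_0)+\|x-x_0\|^2/\eps .
\end{equation}

\emph{Stage $0$.} Here $z$ and $x$ move by at most $CN\delta=CNa^2/\Lambda$. By \eqref{eq:lim}, this is less than both $w_j$ and $1/\Lambda$. In particular, the outer exit does not occur. Let $g=G(z_0)^T\hat x$. During the probe given by \eqref{eq:net},
\[
\|x\|'\le-b,\qquad b:=\tfrac\gamma2\|g\|-CD/\Lambda .
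\]
If $b>0$, this probe runs in full and ends with $\|x\|\le\|x_0\|+(N-1)\theta-b\delta$. The absence of an inner exit forces $b<N\theta/\delta=N/\Lambda$. In either case,
\begin{equation}\label{eq:g}
\|g\|\le C(D+N)/\Lambda .
\end{equation}
If $r=0$, Assumption \ref{as:br} gives $\|g\|\ge\gamma$. This contradicts \eqref{eq:g} for large $C_0$.

\emph{Later stages.} Let $r\ge1$. Then $\lambda\le a^r/C_0$, and $K\ge r$ for large $j$. We prove by induction on $\ell=0,\dots,r$ that stage $\ell$ is completed and that
\begin{equation}\label{eq:small}
|\hat x^TX_B(z_0)|\le C(a+\lambda a^{-\ell})\qquad\text{for all }B\in\mathcal B_\ell .
\end{equation}
For $\ell=0$, this follows from $\|\Pi(z_0)\hat x\|\le\|g\|/\gamma\le C\lambda$.

Let $1\le\ell\le r$. Stages $1,\dots,\ell$ consist of boundedly many words $W_A$ with $A\in\mathcal B_{\ell-1}$. They contain at most $Ca^{2-\ell}/\delta$ steps. By Lemma \ref{lem:words}(c), each subword $P$ of their concatenation satisfies
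\begin{equation}\label{eq:sub}
\Phi_P=\id+aY_P+O(a^2),
\end{equation}
with $Y_P$ a bounded combination of the $X_A$, $A\in\mathcal B_{\ell-1}$. In particular, $\Phi_P$ has Lipschitz constant at most $2$.

Consider any moment of stage $\ell$ up to a possible exit. Let $P=i_1\cdots i_s$ list the steps completed so far. Let $z^{(0)}$ be the value of $z$ after stage $0$, and $z^{(\nu)}$ its value after $\nu$ steps. Telescoping and Lemma \ref{lem:step} give
\[
\|z^{(s)}-\Phi_P(z^{(0)})\|\le2\sum_{\nu=1}^s\|z^{(\nu)}-\Phi_{i_\nu}(z^{(\nu-1)})\|\le C\lambda a^{2-\ell}.
\]
The change of $x-\sigma$ over these steps obeys the same bound. Stage $0$ and the unfinished step contribute at most $CN\delta\le C\lambda a^2$. Identifying $\Phi_P(z_0)-z_0$ with its $\sigma$ component, we obtain
\begin{equation}\label{eq:track}
x-x_0=\Phi_P(z_0)-z_0+O(\lambda a^{2-\ell}).
\end{equation}
Since $\lambda\le a^\ell$, the last term is $O(a^2)$. For the same reason, the induction hypothesis gives $|\hat x^TY_P(z_0)|\le Ca$. By \eqref{eq:sub} and \eqref{eq:track},
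\[
\|x-x_0\|\le Ca,\qquad\hat x^T(x-x_0)\le Ca^2 .
\]
Now \eqref{eq:norm} and \eqref{eq:lim} yield $\|x\|\le\|x_0\|+Ca^2<\eps_j+w_j$. The outer exit does not occur, and stage $\ell$ is completed.

At the moment when a word $\Gamma_B$ of this stage is finished, all earlier blocks cancel in $\Phi_P$. Lemma \ref{lem:words}(b) and \eqref{eq:track} give
\[
x-x_0=a^2X_B(z_0)+O(a^3+\lambda a^{2-\ell}).
\]
There has been no inner exit, so \eqref{eq:norm} implies
\[
-\theta<a^2\hat x^TX_B(z_0)+C(a^3+\lambda a^{2-\ell}).
\]
Since $\theta\le\lambda a^2$, this is the lower half of \eqref{eq:small}. Swapping the two entries of $B$ changes the sign of $X_B$ and gives the upper half. The elements of $\mathcal B_0$ were treated in stage $0$, so the induction is complete.

For $\ell=r$, \eqref{eq:small} gives $|\hat x^TX_B(z_0)|\le C(a+1/C_0)$ for all $B\in\mathcal B_r$. For large $C_0$ this contradicts \eqref{eq:span}.
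\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For large $j$ we have $M_jn_j\le2\psi_j$, and hence $\kappa_j\le(2\psi_j)^r$. Let $j_*$ be the least integer with $2^{j_*}\ge C_*D\psi(D)^r$, where $C_*$ is a sufficiently large constant. Every $j\ge j_*$ satisfies the hypotheses of Lemma \ref{lem:cycle}. Indeed, $j$ is large because $2^j\ge C_*$. If $2^{j/2}\le D$, then $\psi_j\le\psi(D)$, and so $2^j\ge C_*D\psi_j^r\ge C_0D\kappa_j$. Otherwise,
\[
2^j>D\,2^{j/2}\ge C_0D(2j+2)^r\ge C_0D\kappa_j .
\]

The first cycle has level $0$. No cycle raises the level by more than one, and a cycle of level $j_*$ does not raise it. All levels are therefore at most $j_*$, so
\[
\|x\|\le\eps_{j_*+1}<\eps,\qquad\|u\|\le2^{j_*}\le2C_*D\psi(D)^r .
\]

During a probe the input is constant and the state remains in a compact set, so Carath\'eodory solutions exist up to the end of the probe. Only finitely many levels occur, and so the number of probes per cycle is bounded. Before a cycle can end, either its first probe has lasted the time $\delta/\Lambda$, or $\|x\|$ has changed by at least $\min\{\theta,w_j\}$. Since $\dot x$ is bounded, the durations of the cycles are bounded below. Hence solutions extend to $\R_+$, with finitely many switches on bounded intervals.

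Finally, suppose $\|f\|\le d_1$ for $t\ge t_1\ge T_c$. Every cycle has finite duration. For cycles starting after $t_1$, all the estimates hold with $d_1$ in place of $D$. Let $j_1$ be the corresponding value of $j_*$. Each such cycle of level at least $j_1$ lowers $\|x\|$ by its $\theta$, which is bounded below. After finitely many cycles the level is therefore at most $j_1$, and it never exceeds $j_1$ again.
\end{proof}

\section{Proof of Proposition \ref{prop:known}}\label{app:known}
Fix any $\psi$ with $I_1(\psi)<\infty$.

\emph{Known $d$.} In the time $\tau=d\cdot t$, the plant \eqref{eq:rot} has input $u/d$ and a perturbation of norm at most one. Theorem \ref{thm:upper}, applied in that time, gives $\|\sigma\|<\eps$ and $\|u\|\le Cd$.

\emph{Known $Q$.} We may take $Q=\mathbf I$. The argument combines a BF with the method of control with a guide \cite{ks}. Apply Theorem \ref{thm:upper}, with accuracy $\eps/2$, to the simulated plant
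\[
\frac{d\hat\sigma}{d\tau}=G(\hat\sigma)\hat u+\hat f,\qquad\hat\sigma(0)=0 .
\]
There is a constant $U_0$ such that $\|\hat\sigma\|<\eps/2$ and $\|\hat u\|\le U_0$ as long as $\|\hat f\|\le1$. Let $L>0$ be a Lipschitz constant of $G$ on the ball of radius $\eps$, and put $\rho=\min\{\eps/2,\,1/(2LU_0)\}$. With $E=\sigma-\hat\sigma$, set
\[
\beta=\frac{\rho}{\rho-\|E\|},\qquad\dot\tau=\beta,\qquad\hat f=E/\rho,\qquad u=\beta\hat u .
\]
While $\|E\|<\rho$, we have $\|\hat f\|<1$ and
\[
\dot E=\beta\,[G(\sigma)-G(\hat\sigma)]\hat u-\beta E/\rho+f .
\]
It follows that, almost everywhere,
\[
\frac{d}{dt}\|E\|\le d-\frac{\beta\|E\|}{2\rho}=d-\frac{\beta-1}{2}.
\]
Since $\beta(0)=1$, this gives $\beta\le1+2d$ at all times. Thus $\|E\|$ stays away from $\rho$ and the solution is global. Moreover, $\|\sigma\|<\eps/2+\rho\le\eps$ and $\|u\|\le3U_0d$. \qed

\end{document}
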